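\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{defin}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\D}{\mathsf{D}}

\begin{document}

\title{\textsc{Strong Level-$k$ Thinking in Finitely Repeated Games: Unraveling Can Take Exponentially Many Levels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the finitely repeated prisoner's dilemma, $k$ steps of reasoning are usually taken to destroy cooperation in the last $k$ periods. We show that this can fail by an exponential margin under the strong level-$k$ thinking of Schipper and Zhou (2024). We study $T$-period games with two players, observed actions, and no ties in best responses. If both players strictly prefer a periodic path to a strict Nash equilibrium of the stage game, then there is a specification of level $0$, independent of $T$ and $K$, under which players of any levels up to $K$ follow the path in all but $O(\log K)$ periods, provided that the discount factor $\delta$ is at least $1-T^{-2}$. Cooperation in the prisoner's dilemma can thus survive $2^{o(T)}$ levels. Conversely, levels $16^T$ and higher always defect against each other, whatever level $0$ does. For arbitrary level-$0$ behavior and $\delta<1$, we show that a payoff floor which level $1$ has after every history against the first two levels of best response passes to all levels up to $K$, with an error of order $\left((1-\delta)+\frac{1}{(1-\delta)T}\right)\log K$ apart from end effects. We apply this to uniform level-$0$ behavior and derive a folk theorem for efficient payoffs.
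\newline\newline
\noindent\textbf{JEL-Classification:} C72, C73, D83.
\end{abstract}

\newpage

\section{Introduction}

The finitely repeated prisoner's dilemma has troubled game theory from the start. In the experiment that Flood and Dresher ran in 1950, two subjects played it for one hundred periods and mostly cooperated (Flood, 1958). Luce and Raiffa (1957) spelled out why they should not have. Nobody cooperates in the last period, hence nobody cooperates in the period before, and so on. Every step of reasoning removes one period of cooperation. An obvious way to reconcile the argument with the evidence (see Embrey, Fr\'echette, and Yuksel, 2018) is to suppose that players take fewer steps than there are periods.

Level-$k$ thinking (Nagel, 1995, Stahl and Wilson, 1995) is the standard model of such steps. Level $1$ best responds to an \emph{anchor}, also called level $0$, and level $k$ best responds to level $k-1$. In a dynamic game the model must also say what a player thinks once the play has contradicted her. Under backward level-$k$ thinking (Ho and Su, 2013), she goes on believing in level $k-1$. Under the \emph{strong level-$k$ thinking} of Schipper and Zhou (2024), she follows the best rationalization principle of Battigalli (1996). She turns to the highest level below her own that fits what she has seen, and to the anchor if no level fits. Schipper and Zhou view this kind of forward induction as a dimension of sophistication that interacts with depth, and they compare the two models in short games.

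In this paper we ask how the two dimensions interact in long games. A strong level-$k$ player does not have to preempt her opponent by yet another period. She can instead behave in a way that no lower level would. Her opponent then takes her for level $0$ and acts like level $1$ for the rest of the game. Higher levels see through that particular disguise, but there are exponentially many disguises.

We obtain three main results. They concern two-player games with observed actions and no ties in best responses. In the prisoner's dilemma, the last condition excludes only finitely many discount factors for each horizon and anchor. Let $T$ be the horizon, $\delta$ the discount factor, and $K$ a bound on the levels of the two players.

First, take any periodic path that both players strictly prefer to a strict Nash equilibrium of the stage game. We construct an anchor, independent of $T$ and $K$, under which any two levels follow the path in all but $O(\log K)$ periods when $\delta\geq1-T^{-2}$ (Theorem~\ref{sharp}). So in the prisoner's dilemma, all levels up to $2^{o(T)}$ may cooperate with each other in almost every period. Backward level-$k$ thinking and strong rationalizability both reach permanent defection within $T$ levels. The former has an anchor and the latter has forward induction. The delay arises from having both.

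Second, an exponential delay is the longest possible. In the prisoner's dilemma, for every anchor, levels $16^T$ and higher always defect against each other (Theorem~\ref{upper}).

Third, the mechanism does not depend on a specially constructed anchor. For any stage game and any anchor, a payoff floor that level $1$ has after every history against the first two levels of best response is inherited by all levels up to $K$ (Theorem~\ref{transfer}). Apart from end effects, the error is small when $\log K$ is small relative to both $1/(1-\delta)$ and $(1-\delta)T$. This covers the uniform anchor and gives a folk theorem for efficient payoffs above the pure minmax payoffs. The difficulty is that the two players may have any levels, so that both may be wrong about each other again and again. We handle it by showing that every play consists of $O(\log K)$ pieces, each of which is either correctly foreseen by \emph{some} level or played as by the lowest levels (Proposition~\ref{segments}).

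The closest work is Schipper and Zhou (2024), who define the solution concept and remark that a player may want to imitate a lower level. Lin and Palfrey (2024) study updating about levels in a cognitive hierarchy model. Gill and Rosokha (2026) estimate levels $1$ and $2$ from strategies and beliefs in the indefinitely repeated prisoner's dilemma, and they survey earlier computations of cognitive hierarchies in repeated games. We know of no earlier logarithmic bound on unraveling in the depth of reasoning.

Several of our ingredients are old. Basu (1988), Pettit and Sugden (1989), and Reny (1992) argue that a player may gain by destroying the opponent's belief in her rationality. Imitating a nonstrategic type is the basis of the reputation results of Kreps, Milgrom, Roberts, and Wilson (1982), Fudenberg and Maskin (1986), and Fudenberg and Levine (1989), whose bounds depend on the prior probability of that type. Here every level above $1$ initially gives the anchor probability zero. Weinstein and Yildiz (2016) replace such types by higher-order uncertainty about payoffs, whereas payoffs are commonly known here. Our exponential threshold resembles the one for finite automata (Neyman, 1985, 1998, Papadimitriou and Yannakakis, 1994). Those results restrict the strategies available in an equilibrium. Our players optimize over all strategies and need not be in equilibrium. Finally, our Lemma~\ref{escape} is the halving argument of learning theory (see Littlestone, 1988), used by a player who wants to be mispredicted.

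Section~\ref{model} sets up the model and the benchmarks. Section~\ref{depth} contains the first two results, and Section~\ref{general} treats arbitrary anchors. The appendix contains the proofs.

\section{Strong Level-$k$ Thinking in Repeated Games\label{model}}

There are two players. We write $j$ for the opponent of $i$. Player $i$ has a finite set $A_i$ of at least two actions and a stage payoff $g_i(a_i,a_j)\in[0,1]$. The stage game is played $T$ times with past actions observed, and player $i$ maximizes the expectation of $\sum_{t=1}^T\delta^{t-1}g_i(a^t)$, where $0<\delta\leq1$. For a history $h$, let $r(h)$ be the number of periods left. We write $h\preceq h'$ if $h'$ equals or extends $h$. A pure strategy of player $i$ \emph{allows} $h$ if at every earlier history on the way to $h$ it prescribes the action that $i$ takes there in $h$.

An \emph{anchor} is a pair $\alpha=(\alpha_1,\alpha_2)$ of behavior strategies. The first-level belief of player $i$, after any history, is that $j$ continues according to $\alpha_j$. The \emph{$\varepsilon$-tremble} of a pure profile $\sigma$ is the anchor that at each history follows $\sigma$ with probability $1-\varepsilon$ and chooses uniformly otherwise. We permit $\varepsilon=0$.

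\begin{defin}[No Ties]
A \emph{hybrid} of player $j$ is a behavior strategy that at each history $h$ prescribes either a pure action or $\alpha_j(h)$. There are \emph{no ties} if for every player $i$, hybrid $\rho_j$, and nonterminal history $h$, all continuation strategies that are optimal against $\rho_j$ from $h$ begin with the same action. We denote this action by $\BR_i(\rho_j)(h)$.
\end{defin}

Suppose that distinct actions of a player give her distinct stage payoffs against each pure action and against each $\alpha_j(h)$. Then, given $T$, there are no ties for all but finitely many $\delta$. Indeed, two continuation strategies with different first actions have payoffs that are polynomials in $\delta$ with different constant terms, and there are finitely many such comparisons. Unless we say otherwise, we assume that there are no ties.

\begin{defin}[Strong Level-$k$ Thinking]\label{strong}
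Let $s_j^0=\alpha_j$. For $k\geq1$, the \emph{conjecture} $c_i^k(h)$ is the largest $\ell\in\{1,\dots,k-1\}$ such that $s_j^\ell$ allows $h$. It is $0$ if there is no such $\ell$. The strong level-$k$ strategy of player $i$ is given by
$$s_i^k(h)=\BR_i\big(s_j^{c_i^k(h)}\big)(h).$$
\end{defin}

A positive conjecture is kept as long as the opponent acts in accordance with it, and the conjecture $0$ is kept forever. Two facts follow, which we use throughout. From any history $h$, the strategy $s_i^k$ is optimal against the level conjectured at $h$. And if $c_i^k(h)=0$, then $s_i^k$ coincides with $s_i^1$ from $h$ on.

Definition~\ref{strong} is the definition of Schipper and Zhou (2024) specialized to our games. Their level-$k$ set consists of the strategies that agree with $s_i^k$ at all histories that $s_i^k$ allows. To see this, suppose it holds below $k$. Then every belief they admit at $h$ predicts the same continuation as the conjectured level, and the system of beliefs in the conjectured levels respects conditioning. As there are no ties, rationality at $h$ requires exactly the action $s_i^k(h)$.

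We fix a bound $K\geq1$ on levels and write
$$\lambda=\lceil\log_2K\rceil .$$
A \emph{play between levels up to $K$} is the path of $(s_1^{k_1},s_2^{k_2})$ for some $k_1,k_2\in\{1,\dots,K\}$.

\subsection{Strong Level-$k$ Thinking versus Other Iterative Solutions}

A \emph{prisoner's dilemma} has actions $\C$ and $\D$ with
$g_i(\D,\C)>g_i(\C,\C)>g_i(\D,\D)>g_i(\C,\D)$.
Since $\D$ is strictly dominant, the sufficient condition for no ties applies to every anchor.

We use two benchmarks. The \emph{backward level-$k$} strategies are $\vec s_i^{\,1}=s_i^1$ and $\vec s_i^{\,k}=\BR_i(\vec s_j^{\,k-1})$. The sets of \emph{$k$-level strongly rationalizable} strategies (Pearce, 1984; see Schipper and Zhou, 2024, for the terminology) start from the set of all strategies at level $0$ and decrease in $k$. At every history that it allows, a $k$-level strategy is optimal for some belief, and this belief is concentrated on $(k-1)$-level strategies of the opponent whenever one of them allows the history. The classical argument applies to both concepts.

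\begin{prop}\label{bench}
In the repeated prisoner's dilemma, both players defect in the last $\min\{k,T\}$ periods of every play of backward level-$k$ strategies and of every play of $k$-level strongly rationalizable strategies.
\end{prop}

Strong level-$k$ thinking leaves this pattern at low levels already.

\begin{ex}[Win-stay, lose-shift]\label{wsls}\rm
Let the four payoffs of the prisoner's dilemma be $1,\frac34,\frac14,0$. The anchor cooperates in period $1$ and after every period in which the players chose the same action. Otherwise it defects. Let $T\geq5$ and let $\delta<1$ be close to $1$. The table shows the last five periods when level $k$, whose action is listed first, meets level $k-1$. Both cooperate in all earlier periods.
$$\begin{array}{|c|ccccc|ccccc|}\hline
k&\multicolumn{5}{c|}{\mbox{Strong level-}k}&\multicolumn{5}{c|}{\mbox{Backward level-}k}\\ \hline
1&\C\C&\C\C&\C\C&\C\C&\D\C&\C\C&\C\C&\C\C&\C\C&\D\C\\
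2&\C\C&\C\C&\C\C&\D\C&\D\D&\C\C&\C\C&\C\C&\D\C&\D\D\\
3&\C\C&\D\C&\D\D&\D\C&\D\D&\C\C&\C\C&\D\C&\D\D&\D\D\\
4&\D\C&\D\D&\C\C&\D\C&\D\D&\C\C&\D\C&\D\D&\D\D&\D\D\\ \hline
\end{array}$$
Strong level $4$ defects in period $T-4$, which neither level $1$ nor level $2$ would do. Her level-$3$ opponent concludes that she is level $0$. He punishes her for one period, and then they cooperate again.
\end{ex}

In general, a disguise takes only logarithmically many periods.

\begin{lem}\label{escape}
Consider any $K-1$ pure strategies of player $i$. From any history with at least $\lambda$ periods left, player $i$ can choose her next $\lambda$ actions so that, whatever $j$ does, none of these strategies allows the resulting history.
\end{lem}

\section{Depth of Thinking versus Length of the Game\label{depth}}

Our first theorem needs only that a player stops believing in a level once it is refuted. Call a sequence of pure profiles $(s^k)_{k\geq1}$ a \emph{downward hierarchy} for $\alpha$ if, from every history $h$, each $s_i^k$ is optimal against some probability mixture of $\alpha_j$ and of those $s_j^\ell$, $1\leq\ell<k$, that allow $h$. Strong level-$k$ thinking without ties is a downward hierarchy. If there are ties, we still get one by selecting a single optimal action at each history in Definition~\ref{strong}. The model of Lin and Palfrey (2024) gives a further example, for any distribution of levels with full support, if level $0$ follows a completely mixed $\alpha$ and the higher levels use pure strategies.

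\begin{thm}[Logarithmic unraveling]\label{sharp}
Let $e$ be a strict Nash equilibrium of the stage game. Let $a(1),a(2),\dots$ be a periodic sequence of action profiles whose average payoffs satisfy $v_i>g_i(e)$ for $i=1,2$. There are a pure profile $\sigma$ of the infinitely repeated game and a constant $M$ such that the following holds for all $T$ and $K$.

Let $\delta\geq1-T^{-2}$, and let the anchor be the $\varepsilon$-tremble of $\sigma$ with $0\leq\varepsilon\leq T^{-2}$. Then in every downward hierarchy, and in particular under strong level-$k$ thinking without ties, every play between levels up to $K$ has the action profile $a(t)$ in all but at most $M(1+\lambda)$ periods $t$.
\end{thm}

Thus the payoffs of Friedman's (1971) folk theorem, with a strict equilibrium as the threat, can be approximated in the finitely repeated game by all levels up to $2^{o(T)}$. This includes stage games with a unique equilibrium, which the finite-horizon folk theorem of Benoit and Krishna (1985) cannot cover.

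The profile $\sigma$ treats the players differently. A deviation of player $1$ is forgiven after a fixed number of additional periods of $e$. A deviation of player $2$ leads to $e$ forever. By Lemma~\ref{escape}, every level of player $1$ can make her opponent believe in the anchor at a cost of order $\lambda$. So no level of player $1$ adopts a plan that wastes more than order $\lambda$ periods. Every level of player $2$ then finds it worthwhile to conform until the last $O(\lambda)$ productive periods, and this in turn keeps the disguise available to player $1$.

In the prisoner's dilemma the disguises eventually run out.

\begin{thm}[Exponential depth suffices]\label{upper}
Consider the $T$-period prisoner's dilemma with any anchor and any discount factor for which there are no ties. If $k_1,k_2\geq16^T$, then both players defect in every period of the play of $(s_1^{k_1},s_2^{k_2})$.
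\end{thm}

The number of strategies is doubly exponential in $T$, so counting strategies would not give this bound. The proof shows that within each subgame the recursion never returns to a state that it has left. The number of states visited then grows only by a constant factor with each additional period.

Define the \emph{unraveling depth} as the smallest $K$ such that any two strong levels that are both at least $K$ always defect against each other. The two theorems determine its worst case up to the constant in the exponent.

\begin{cor}\label{pd}
Fix a prisoner's dilemma and assume no ties. For every anchor, the unraveling depth is at most $16^T$. Moreover, there are an anchor, independent of $T$, and $c>0$ such that for large $T$ and $\delta\geq1-T^{-2}$ the unraveling depth is at least $2^{cT}$. With this anchor and these discount factors, any two levels up to $2^{o(T)}$ both cooperate in a fraction $1-o(1)$ of the periods.
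\end{cor}

\section{High Levels versus Low Levels\label{general}}

We now allow any anchor. Lemma~\ref{escape} bounds the payoff that a player \emph{expects}. It says nothing yet about what she \emph{gets}, since her conjecture may be refuted up to $K-1$ times, and $K$ may be far larger than $T$. To close this gap, we look at the play from the viewpoint of levels that are not actually playing.

Say that player $i$ \emph{foresees} the passage from $h$ to $h'\succeq h$ if there is $k\leq K$ with $\ell=c_i^k(h)\geq1$ such that both $s_i^k$ and $s_j^\ell$ allow $h'$. Then the passage is part of the path that level $k$ expects at $h$. Say that $h$ is \emph{exhausted} for $i$ if $c_i^k(h)=0$ for every $k\leq K$ such that $s_i^k$ allows $h$.

\begin{prop}\label{segments}
Assume no ties and fix a player $i$. Every play between levels up to $K$ can be divided into at most $\lambda+2$ consecutive \emph{ordinary} segments, followed by at most one \emph{final} segment, with the following properties.
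\begin{itemize}
\item[(i)] Each ordinary segment, with its last period removed, is empty or is foreseen by $i$.
\item[(ii)] The final segment starts at a history that is exhausted for $i$. It is the continuation path of $(s_i^1,s_j^1)$ or of $(s_i^1,\vec s_j^{\,2})$ from that history.
\end{itemize}
\end{prop}

The proof counts the levels of $j$ that change the picture of her behavior in the current subgame. A passage that no level of $i$ foresees roughly halves this count.

For $\delta<1$, let $u_i(s\mid h)\in[0,1]$ be $(1-\delta)$ times the continuation payoff of $i$ under the profile $s$ from $h$, discounted to $h$. In the next theorem, $R$ measures how long before the end the low levels may start to do badly.

\begin{thm}[Payoff floors pass to high levels]\label{transfer}
Consider any stage game and any anchor, with $\delta<1$ and no ties. Let $w\in[0,1]$ and let $R\geq0$ be an integer. Suppose that for every history $h$,
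\begin{equation}\label{floor}
\min\left\{u_i(s_i^1,s_j^1\mid h),\ u_i(s_i^1,\vec s_j^{\,2}\mid h)\right\}\ \geq\ w-\delta^{\,r(h)-R}.
\end{equation}
Then in every play between levels up to $K$, the undiscounted average payoff of player $i$ over any $n$ consecutive periods is at least
\begin{equation}\label{bound}
w-(1-\delta)\lambda-\frac1n\left(R+\frac{\lambda+4}{1-\delta}\right).
\end{equation}
\end{thm}

\subsection{The Uniform Anchor}

Suppose that the anchor is uniform, or more generally the same mixed action after every history. Let $a_i^1$ be the stage-game best response to it, and let $a_j^2$ be the stage-game best response to $a_i^1$. Then $s_i^1$ always plays $a_i^1$ and $\vec s_j^{\,2}$ always plays $a_j^2$. Hence (\ref{floor}) holds with
$$w=\min\{g_i(a_i^1,a_j^1),\,g_i(a_i^1,a_j^2)\},\qquad R=0 .$$
In the prisoner's dilemma this is only the payoff of mutual defection. In other games it can be far above the equilibrium payoff.

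\begin{ex}[Traveler's dilemma]\rm
In the game of Basu (1994), each player claims an integer from $2$ to $100$. Both receive the smaller claim, and if the claims differ, $2$ units pass from the higher to the lower claimant. Perturb the payoffs slightly to remove ties. Against the uniform anchor, level $1$ claims $96$ or $97$, and the best response undercuts this by one. So in the original units $w$ is at least $93$, up to the perturbation. Backward level-$k$ players claim $2$ in every period once $k\geq96$. By Theorem~\ref{transfer}, strong level-$k$ players of any levels up to $K$ earn on average at least about $93$, whenever $1+\log K$ is small relative to both $1/(1-\delta)$ and $(1-\delta)T$.
\end{ex}

\subsection{Equilibrium Anchors}

Another natural level $0$ overlooks that the game ends and follows an equilibrium of the infinitely repeated game. For $0<\gamma\leq1$, call a pure profile $\sigma$ of that game \emph{$\gamma$-strict} if, after every history, each unilateral one-period deviation lowers the deviator's discounted sum of continuation payoffs by at least $\gamma$. Let $w_i(\sigma)$ be $(1-\delta)$ times the infimum of $i$'s continuation payoff under $\sigma$ over all histories.

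\begin{prop}\label{norms}
Let $\delta<1$, let $\sigma$ be $\gamma$-strict, and let the anchor be its $\varepsilon$-tremble with $\varepsilon\leq\gamma(1-\delta)^2/8$. If there are no ties, then the bound (\ref{bound}) holds for each player $i$ with
$$w=w_i(\sigma),\qquad R=2\left\lceil\frac{1}{1-\delta}\ln\frac{4}{\gamma(1-\delta)}\right\rceil .$$
\end{prop}

What survives deep reasoning is thus the \emph{worst} continuation payoff of the equilibrium. For the grim trigger this is the payoff of mutual defection. For win-stay, lose-shift in Example~\ref{wsls} it is $\frac34-\frac12(1-\delta)$. Since only mutual cooperation gives the two players a total above $1$ in that example, they cooperate in almost all periods whenever $1-\delta$ and the error in (\ref{bound}) are small. The temporary mutual punishments of Fudenberg and Maskin (1986) are also forgiving, and they give the following result. It needs no pure equilibrium of the stage game.

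\begin{cor}[Folk theorem for efficient payoffs]\label{folk}
Let $v$ be a feasible payoff vector with $v_i>\min_{a_j}\max_{a_i}g_i(a_i,a_j)$ for $i=1,2$, and let $\eta>0$. There are a pure profile $\sigma$, $\gamma>0$, and $\delta_0<1$ with the following property. Suppose that $\delta_0<\delta<1$, that $T\geq(1-\delta)^{-2}$, that the anchor is the $\varepsilon$-tremble of $\sigma$ with $\varepsilon\leq\gamma(1-\delta)^2/8$, and that there are no ties. Then in every play between levels up to $2^{\eta/(4(1-\delta))}$, each player $i$ earns at least $v_i-\eta$ on average over the $T$ periods.
\end{cor}

If $v$ is Pareto efficient, then by compactness of the feasible set the payoffs tend to $v$ as $\eta\to0$. For $1-\delta$ near $T^{-1/2}$, the corollary covers a number of levels that is exponential in $\sqrt T$.

\subsection{The Tit-for-Tat Anchor}

The bound (\ref{bound}) is empty when $(1-\delta)T$ is small. Proposition~\ref{segments} remains useful in that case, as the best-known reciprocal strategy shows.

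\begin{prop}\label{tft}
Take the payoffs of Example~\ref{wsls} and the $\varepsilon$-tremble of tit-for-tat with $\varepsilon\leq\frac14$. Suppose that $\delta^T\geq\frac12$ and that there are no ties. Then every play between levels up to $K$ has at most $(\lambda+2)(3\lambda+4)+1$ periods of mutual defection. If the two levels differ by one, it has at most $3(\lambda+1)$.
\end{prop}

So the unraveling depth is $2^{\Theta(T)}$ for this anchor too. The remaining periods need not be periods of mutual cooperation, since level $1$ can be exploited here.

\section{Closing Remarks}

Under backward reasoning, the length of the final phase of defection bounds the depth of the players. Under strong level-$k$ thinking with a forgiving anchor, a short phase of defection is compatible with exponentially greater depth. We do not suggest that people reason through so many levels. The point is that slow unraveling need not be a sign of shallow reasoning. Example~\ref{wsls} indicates what an experiment might look for at low levels, namely an early defection after which cooperation resumes.

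The results have limits. Lemma~\ref{escape} needs each level to follow one pure plan. We make no claim about games with ties in which a level is identified with the whole set of its best responses, or about models in which the positive levels make errors. The anchor in Theorem~\ref{sharp} is constructed for the purpose. For a general forgiving equilibrium anchor, our bound on actual play needs $(1-\delta)T$ to be large, and we do not know whether this can be dropped. We have also not treated more than two players.

\appendix
\section*{Proofs}

\subsection*{Proof of Proposition~\ref{bench}}

The strategy $\vec s_i^{\,1}$ defects in the last period. If $\vec s_j^{\,k-1}$ defects at all histories with $r(h)\leq k-1$, then at a history with $r(h)\leq k$ the action of $i$ does not affect the later actions of $j$. So $\vec s_i^{\,k}$ defects there.

For strong rationalizability, the claim is empty at level $0$, and by nestedness it suffices to treat $k\leq T$. Assume it for $k-1$. Let $h$ be the history with $r(h)=k$ on the play of a $k$-level profile $s$. At $h$, the strategy $s_i$ is optimal for a belief concentrated on $(k-1)$-level strategies that allow $h$. Against each of them, $s_i$ produces mutual defection in the last $k-1$ periods. If $s_i(h)=\C$, then defecting from $h$ on would be strictly better. \hfill$\Box$

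\subsection*{Proof of Lemma~\ref{escape}}

In each period, consider those of the given strategies that allow the current history. Since $|A_i|\geq2$, some action is prescribed by at most half of them. Choose it. After $\lambda$ periods, at most $(K-1)/2^\lambda<1$ of them remain. \hfill$\Box$

\subsection*{Proof of Theorem~\ref{sharp}}

Let $P$ be the period of the sequence and let $d_i=v_i-g_i(e)\in(0,1]$. Choose an integer $m$ with $d_1(m+1)\geq P+2$, and put $B=m+P+2$. By enlarging $M$, we may assume that $T$ is so large that $e_i$ is the unique stage best response to the $\varepsilon$-tremble of $e_j$.

\medskip\noindent\emph{Step 1: The profile $\sigma$.} The profile keeps a debt $x$, initially $0$. A period in which player $2$ disobeys $\sigma$ is a \emph{break}. After a break, $\sigma$ prescribes $e$ forever. Before a break, it prescribes $a(t)$ in period $t$ if $x=0$, and $e$ if $x>0$. A period in which only player $1$ disobeys is a \emph{lapse}, and it raises $x$ by $m$. If both obey, $x$ becomes $\max\{x-1,0\}$.

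The \emph{slack} of $h$ is $z(h)=r(h)-x(h)$. A history is \emph{live} if no break has occurred and its slack is positive. Otherwise it is \emph{dead}. Before a break the slack never rises, so all successors of a dead history are dead. At dead nonterminal histories $\sigma$ prescribes $e$.

Every $s_i^k$ plays $e_i$ at all dead histories. Indeed, suppose this holds below $k$. From a dead history on, each strategy in the mixture to which $s_i^k$ responds plays $e_j$ or its tremble, whatever $i$ does. So $e_i$ is the only optimal action.

\medskip\noindent\emph{Step 2: Accounting.} Consider a path from a live history with slack $z$, on which $e$ is played at all dead histories. Let $N$ be the number of lapses at live histories. Let $z'$ be the slack at which a break occurs, if it occurs at a live history, and let $z'=0$ otherwise. Let $q$ be the number of periods that start at a live history with $x=0$ and in which both obey. Each such period lowers the slack by $1$, each lapse lowers it by $m+1$, and obedient periods with $x>0$ leave it unchanged. If there is no break at a live history, the first dead history has slack in $[-m,0]$. Hence
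\begin{equation}\label{count}
z-z'\ \leq\ q+(m+1)N\ \leq\ z-z'+m .
\end{equation}
Let $\Pi_i$ be the undiscounted sum of $g_i-g_i(e)$ along the path. The $q$ periods form at most $N+1$ runs. On each run the sum is within $P$ of $d_i$ times its length. The lapses and the break each contribute at most $1$ in absolute value, and all other periods contribute $0$. So $|\Pi_i-d_iq|\leq(P+1)(N+1)$. With (\ref{count}) and the choice of $m$, this gives
\begin{align}
\Pi_i&\geq d_i(z-z')-B(N+1)\qquad(i=1,2),\label{low}\\
\Pi_1&\leq d_1(z-z')-N+B.\label{high}
\end{align}

Measure payoffs net of $g_i(e)$. Replacing $\delta$ by $1$ changes a continuation payoff by at most $(1-\delta)T^2/2\leq\frac12$. Replacing $\alpha_j$ by $\sigma_j$ changes it by at most $\varepsilon T^2\leq1$. Call $\sigma_j$ and the strategies $s_j^\ell$, $1\leq\ell<k$, that allow $h$ the \emph{candidates} of $s_i^k$ at $h$. The optimality of $s_i^k$ implies:
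\begin{quote}
$(\dagger)$ If some continuation from $h$ gives $\Pi_i\geq y$ against every candidate, then $s_i^k$ gives $\Pi_i\geq y-3$ against at least one candidate.
\end{quote}

\noindent\emph{Step 3: Induction on the level.} Put
$$z_0=\frac{B+4}{d_2},\qquad N^*=\frac{z_0+B(\lambda+2)+3}{d_1},\qquad z^*=\frac{B(N^*+1)+4}{d_2}.$$
Both $N^*$ and $z^*$ are $O(1+\lambda)$. If $T\leq z^*+(m+1)\lambda$, the theorem holds trivially for suitable $M$. So assume $T>z^*+(m+1)\lambda$. We prove the following for $k=1,\dots,K$, assuming both statements at all lower positive levels.
\begin{itemize}
\item[(a)] The play of $(s_1^k,\sigma_2)$ has at most $N^*$ lapses at live histories.
\item[(b)] The strategy $s_2^k$ obeys at every live $h$ with $z(h)>z^*$. If no $s_1^\ell$ with $1\leq\ell<k$ allows $h$, then $z(h)>z_0$ suffices.
\end{itemize}

For (b), note that player $2$ has always obeyed on the way to a live $h$. So if $s_1^\ell$ allows $h$, then $h$ lies on the play of $(s_1^\ell,\sigma_2)$. By (a) and (\ref{low}), following $\sigma_2$ from $h$ gives $\Pi_2\geq d_2z(h)-B(N^*+1)$ against every candidate. This exceeds $4$ if $z(h)>z^*$. If $\sigma_1$ is the only candidate, we get $\Pi_2\geq d_2z(h)-B$, which exceeds $4$ if $z(h)>z_0$. If $s_2^k$ disobeyed at $h$, then by Step 1 it would give $\Pi_2\leq1$ against every candidate. This contradicts $(\dagger)$.

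For (a), let player $1$ apply Lemma~\ref{escape} to $s_1^1,\dots,s_1^{K-1}$ in the first $\lambda$ periods and follow $\sigma_1$ afterwards. During these periods the slack stays above $z^*$, so by (b) no candidate breaks. Afterwards, by the second part of (b), no candidate breaks at a slack above $z_0$. There are at most $\lambda$ lapses. By (\ref{low}), $\Pi_1\geq d_1T-z_0-B(\lambda+1)$ against every candidate at the root. By $(\dagger)$ and (\ref{high}), the play of $s_1^k$ against some candidate satisfies
$$N+d_1z'\ \leq\ z_0+B(\lambda+2)+3\ =\ d_1N^* .$$
The play of $(s_1^k,\sigma_2)$ agrees with this play until a break or a dead history occurs. From then on it has at most $z'$ lapses at live histories, as each of them lowers the slack. So it has at most $N+z'\leq N^*$ such lapses in total.

\medskip\noindent\emph{Step 4: Conclusion.} Let $k_1,k_2\leq K$. The play of $(s_1^{k_1},s_2^{k_2})$ agrees with that of $(s_1^{k_1},\sigma_2)$ until a break. So it has $N\leq N^*$ by (a) and $z'\leq z^*$ by (b). By (\ref{count}), $a(t)$ is played in at least $T-z^*-(m+1)N^*$ periods $t$. \hfill$\Box$

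\subsection*{Records}

The next proofs summarize the levels up to $k$ in one object. For $k\geq0$ and nonterminal $h$, the \emph{record} $\rho_i^k(h)$ is $s_i^\ell(h)$, where $\ell$ is the largest level in $\{1,\dots,k\}$ such that $s_i^\ell$ allows $h$. If there is no such level, the record is the symbol $*$. So $\rho_i^k$ arises from $\rho_i^{k-1}$ by writing in the actions of $s_i^k$ at the histories that $s_i^k$ allows. Reading $*$ as $\alpha_i(h)$ makes $\rho_i^k$ a hybrid, and
\begin{equation}\label{rec}
s_i^{k+1}=\BR_i(\rho_j^k).
\end{equation}
Indeed, if $c_i^{k+1}(h)=\ell\geq1$, then $\rho_j^k$ agrees with $s_j^\ell$ at all $h'\succeq h$ that $s_j^\ell$ allows. The two then induce the same continuation from $h$ against every strategy of $i$. If $c_i^{k+1}(h)=0$, then $\rho_j^k$ equals $*$ from $h$ on.

\subsection*{Proof of Theorem~\ref{upper}}

Let $S^k(h)$ be the pair $(\rho_1^k,\rho_2^k)$ restricted to the nonterminal histories $f\succeq h$. Suppose that $S^p(h)=S^q(h)$ with $p<q$. Call the levels in $(p,q]$ \emph{new}. Call a nonterminal $f\succeq h$ \emph{shared} if each player has a new level that allows it.

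\medskip\noindent\emph{Step 1.} Suppose that a new level of $j$ allows $f\succeq h$. Then for every $k\in[p,q]$ there is a new level $\ell$ such that $s_j^\ell$ allows $f$ and agrees with $\rho_j^k$ at all $f'\succeq f$ that it allows. If some level of $j$ in $(p,k]$ allows $f$, take the largest. If none does, then $\rho_j^k=\rho_j^p=\rho_j^q$ from $f$ on, and we take the largest level in $(p,q]$ that allows $f$.

\medskip\noindent\emph{Step 2: A new level that allows a shared history $f$ defects at $f$.} We use induction on $r(f)$. Let $k$ be a new level of $i$ that allows $f$. By (\ref{rec}) and Step 1, $s_i^k$ is optimal from $f$ against some new $s_j^\ell$ that allows $f$. The later nonterminal histories on their joint path are allowed by both, and hence are shared. By the inductive hypothesis, both defect there. If $s_i^k(f)=\C$, then defecting from $f$ on would give strictly more at $f$ and at least as much in each later period. So $s_i^k(f)=\D$.

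\medskip\noindent\emph{Step 3: $S^k(h)$ is constant for $k\in[p,q]$.} Fix $i$ and $f\succeq h$. If no new level of $i$ allows $f$, then $\rho_i^k(f)$ does not change. Otherwise, by Step 1, each $\rho_i^k(f)$ is the action at $f$ of a new level of $i$ that allows $f$. If $f$ is shared, this action is $\D$. If $f$ is not shared, then no new level of $j$ allows it. In that case $\rho_j^k$ does not change from $f$ on, and by (\ref{rec}) all new levels of $i$ take the same action at $f$.

\medskip\noindent\emph{Step 4: Counting.} Let $\nu(h)$ be the number of distinct values of $S^k(h)$, $k\geq0$. By Step 3, this sequence never returns to a value that it has left, so it changes exactly $\nu(h)-1$ times. At terminal histories $\nu=1$. Suppose that $\nu\leq\bar\nu$ at the four immediate successors of $h$. Then the records strictly after $h$ change for at most $4(\bar\nu-1)$ values of $k$. A symbol $*$ at $h$ is overwritten for at most two values of $k$. These values cut the levels into at most $4\bar\nu$ intervals. Within each interval only the two records at $h$ can change, and they take at most four joint values. Thus $\nu(h)\leq16\bar\nu$, and at the root $\nu(\emptyset)\leq16^T$.

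It follows that $S^k(\emptyset)=S^{k+1}(\emptyset)$ for some $k\leq16^T-1$. By (\ref{rec}), $S^{k+1}(\emptyset)$ is a function of $S^k(\emptyset)$, so the sequence is constant from there on. Take $h=\emptyset$, $p=16^T-1$, and $q=\max\{k_1,k_2\}$. Every nonterminal history on the play of $(s_1^{k_1},s_2^{k_2})$ is shared, and Step 2 applies. \hfill$\Box$

\subsection*{Proof of Corollary~\ref{pd}}

The upper bound is Theorem~\ref{upper}. For the rest, apply Theorem~\ref{sharp} with $e=(\D,\D)$, $a(t)=(\C,\C)$, and $\varepsilon=0$. Any two levels up to $K$ both cooperate in at least $T-M(1+\lambda)$ periods. For large $T$ this is positive when $K=\lceil2^{T/(2M)}\rceil$, and it is $(1-o(1))T$ when $K=2^{o(T)}$. \hfill$\Box$

\subsection*{Proof of Proposition~\ref{segments}}

Call $k\geq1$ a \emph{revision of $i$ at $h$} if $\rho_i^k$ and $\rho_i^{k-1}$ differ at some history $f\succeq h$. In that case $s_i^k$ allows $h$, and $k$ is also a revision at every predecessor of $h$.

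\medskip\noindent\emph{Step 1: If $k<k'$ are revisions of one player at $h$, then the other player has a revision at $h$ in $[k,k')$.} We may assume that $k$ and $k'$ are consecutive revisions, say of $i$. If $j$ has no revision in $[k,k')$, then $\rho_j^{k-1}=\rho_j^{k'-1}$ from $h$ on. By (\ref{rec}), $s_i^k=s_i^{k'}$ from $h$ on. Both allow $h$, so from $h$ on they write the same actions at the same histories. These records have not changed between $k$ and $k'$. Hence $k'$ is not a revision, a contradiction.

\medskip\noindent\emph{Step 2: Halving.} Let $\varphi(h)$ be the number of revisions of $j$ at $h$ in $\{1,\dots,K\}$. Let $h'$ be nonterminal and not exhausted for $i$. Then some positive level of $j$ below $K$ allows $h'$, and the lowest one overwrites the symbol $*$ at $h'$. So $\varphi(h')\geq1$. We claim that if $h\preceq h'$ and $i$ does not foresee the passage from $h$ to $h'$, then
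\begin{equation}\label{halve}
\varphi(h)\ \geq\ \max\{\varphi(h')+1,\ 2\varphi(h')-2\}.
\end{equation}
Call a revision of $j$ at $h$ \emph{extra} if it is not a revision at $h'$. Take any $k\leq K$ such that $s_i^k$ allows $h'$ and $\ell=c_i^k(h')\geq1$. Let $\bar\ell=c_i^k(h)\geq\ell$. As the passage is not foreseen, $s_j^{\bar\ell}$ does not allow $h'$, and so $\ell<\bar\ell<k$. Let $f\succeq h$ be the first history on the way to $h'$ at which $s_j^{\bar\ell}$ departs from $h'$. Both levels allow $f$, so
$$\rho_j^\ell(f)=s_j^\ell(f)\neq s_j^{\bar\ell}(f)=\rho_j^{\bar\ell}(f).$$
Hence $j$ has a revision at $h$ in the open interval $(c_i^k(h'),k)$. It is extra, since no level of $j$ in this interval allows $h'$.

Because $h'$ is not exhausted, at least one such $k$ exists. This gives the first bound in (\ref{halve}). For the second, let $\kappa_1<\dots<\kappa_q$ be the revisions of $i$ at $h'$ in $\{1,\dots,K\}$. By Step 1, $q\geq\varphi(h')-1$. For $2\leq p\leq q$, Step 1 gives a revision of $j$ at $h'$ in $[\kappa_{p-1},\kappa_p)$, so $c_i^{\kappa_p}(h')\geq\kappa_{p-1}$. The preceding paragraph, applied to $k=\kappa_p$, gives an extra revision in $(\kappa_{p-1},\kappa_p)$. These intervals are disjoint. So there are at least $\varphi(h')-2$ extra revisions, which proves (\ref{halve}).

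\medskip\noindent\emph{Step 3: Ordinary segments.} Let $h_0$ be the root. If $h_p$ is nonterminal and not exhausted for $i$, let $h_{p+1}$ be the first later history on the play such that $i$ does not foresee the passage from $h_p$ to it. If there is none, let $h_{p+1}$ be the terminal history. Suppose the construction stops at $h_Q$. The $Q$ segments obtained satisfy (i). Step 2 applies to $(h_p,h_{p+1})$ for $p\leq Q-2$. If $Q\geq3$, then $\varphi(h_{Q-1})\geq1$ gives $\varphi(h_{Q-3})\geq3$, and $\varphi-2$ at least doubles with each further step back. So $K\geq\varphi(h_0)\geq2+2^{Q-3}$. In all cases $Q\leq\lambda+2$.

\medskip\noindent\emph{Step 4: The final segment.} If $h=h_Q$ is nonterminal, then it is exhausted for $i$. Every $s_i^k$ with $1\leq k\leq K$ that allows $h$ therefore coincides with $s_i^1$ from $h$ on. This includes the strategy that $i$ actually uses. If the conjecture of the actual level of $j$ at $h$ is $0$, she follows $s_j^1$ from $h$ on. Otherwise she conjectures a level of $i$ that coincides with $s_i^1$ from $h$ on. This conjecture is never refuted on the play, so her actions on it are those of $\BR_j(s_i^1)=\vec s_j^{\,2}$. \hfill$\Box$

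\subsection*{Proof of Theorem~\ref{transfer}}

Put $\beta(h)=w-(1-\delta)\lambda-\min\{1,\delta^{r(h)-R}\}$. We first show that if $k\leq K$ and $\ell=c_i^k(h)\geq1$, then
\begin{equation}\label{value}
u_i(s_i^k,s_j^\ell\mid h)\geq\beta(h).
\end{equation}
If $r(h)\leq R$, then $\beta(h)\leq0$. If $R<r(h)<\lambda$, then $\beta(h)\leq1-(1-\delta)\lambda-\delta^\lambda\leq0$. In the remaining case, player $i$ can apply Lemma~\ref{escape} to $s_i^1,\dots,s_i^{K-1}$. After these $\lambda$ periods, $s_j^\ell$ coincides with $s_j^1$. If $i$ then follows $s_i^1$, by (\ref{floor}) she gets at least
$$\delta^\lambda\left(w-\delta^{r(h)-\lambda-R}\right)\ \geq\ w-(1-\delta)\lambda-\delta^{r(h)-R}.$$
As $s_i^k$ is optimal against $s_j^\ell$ from $h$, (\ref{value}) follows.

Divide the play as in Proposition~\ref{segments}, and let $h^t$ be the history at the start of period $t$. A foreseen passage is generated by a single profile $s=(s_i^k,s_j^\ell)$, and the conjecture of level $k$ is $\ell$ all along it. The final segment is generated by one of the two profiles $s$ in (\ref{floor}). In either case, $y_t=u_i(s\mid h^t)$ satisfies $y_t\geq\beta(h^t)$ and $y_t=(1-\delta)g_i(a^t)+\delta y_{t+1}$. That is,
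$$g_i(a^t)=y_t+\frac{\delta}{1-\delta}(y_t-y_{t+1}).$$
Since $0\leq y_t\leq1$, the sum of $g_i(a^t)-\beta(h^t)$ over any run of consecutive periods in such a passage or segment is at least $-\delta/(1-\delta)$. The last period of an ordinary segment contributes at least $-1$. So the part of each segment that lies within the $n$ given periods contributes at least $-1/(1-\delta)$. There are at most $\lambda+3$ segments. Finally,
$$\sum_{r\geq1}\min\{1,\delta^{r-R}\}\leq R+\frac1{1-\delta}.$$
Adding up and dividing by $n$ gives (\ref{bound}). \hfill$\Box$

\subsection*{Proof of Proposition~\ref{norms}}

Let $R_0=R/2$, so that $\delta^{R_0}\leq\gamma(1-\delta)/4$. Suppose that a hybrid $\rho_j$ obeys $\sigma_j$ with probability at least $1-\varepsilon$ at every history with more than $R'$ periods left. We claim that $\BR_i(\rho_j)$ obeys $\sigma_i$ at every $h$ with $r(h)>R'+R_0$.

Take any strategy of $i$ in the infinitely repeated game. Compare its normalized payoff from $h$ against $\sigma_j$ in that game with its normalized payoff from $h$ against $\rho_j$ in the $T$-period game. They differ by at most
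$$(1-\delta)\sum_{t=0}^{R_0-1}\delta^t(t+1)\varepsilon+\delta^{R_0}\ \leq\ \frac{\varepsilon}{1-\delta}+\delta^{R_0}\ \leq\ \frac38\gamma(1-\delta).$$
By the one-deviation principle, $\sigma$ is subgame perfect. So against $\sigma_j$, every strategy that disobeys at $h$ loses at least $\gamma(1-\delta)$ in normalized payoff relative to $\sigma_i$. This is more than twice the error, which proves the claim.

With $R'=0$ and the anchor, the claim shows that both level-$1$ strategies obey when $r(h)>R_0$. With $R'=R_0$, it then shows that both backward level-$2$ strategies obey when $r(h)>R$. If $r(h)>R$, both profiles in (\ref{floor}) therefore follow $\sigma$ for $r(h)-R$ periods from $h$. They give $i$ at least $w_i(\sigma)-\delta^{r(h)-R}$. If $r(h)\leq R$, then (\ref{floor}) is trivial. Now apply Theorem~\ref{transfer}. \hfill$\Box$

\subsection*{Proof of Corollary~\ref{folk}}

Let $\underline v_i$ be the pure minmax payoff of $i$, and let $\mu$ be an action profile in which each player minmaxes the other. Then $g_i(\mu)\leq\underline v_i$. Choose a cycle of $P$ action profiles whose average payoff $v'$ satisfies $v_i'\geq v_i-\eta/4$ and $d=\min_i(v_i'-\underline v_i)>0$. Choose an integer $m$ with $md\geq2P+2$. The profile $\sigma$ repeats the cycle. After any deviation it plays $\mu$ for $m$ periods and then restarts the cycle.

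Measure the continuation payoffs of $i$ net of $v_i'/(1-\delta)$. The partial sums of $g_i-v_i'$ along the cycle are periodic and at most $P$ in absolute value. By summation by parts, the net continuation payoff at each position of the cycle lies in $[-P,P]$ and converges as $\delta\to1$. Let $X_0$ be the limit at the first position. With $p\leq m$ periods of $\mu$ to go, the limit is $X_p=X_0-p(v_i'-g_i(\mu))\geq X_m$. In the limit, a deviation from the cycle yields at most $1+X_m\leq1+P-md\leq-P-1$. A deviation from $\mu$ yields at most $-d+X_m\leq X_p-d$. As there are finitely many states, $\sigma$ is $\gamma$-strict with $\gamma=d/2$ for all $\delta$ near $1$. Also $w_i(\sigma)\geq v_i'-(1-\delta)(P+m)$.

Apply Proposition~\ref{norms} with $n=T\geq(1-\delta)^{-2}$ and $K=\lfloor2^{\eta/(4(1-\delta))}\rfloor$. The average payoff of $i$ is at least
$$v_i'-2(1-\delta)\lambda-(1-\delta)(P+m+4)-(1-\delta)^2R .$$
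Here $(1-\delta)\lambda\leq\eta/4+(1-\delta)$, and $(1-\delta)^2R\to0$ as $\delta\to1$. So the expression is at least $v_i-\eta$ for $\delta$ near $1$. \hfill$\Box$

\subsection*{Proof of Proposition~\ref{tft}}

Cooperating costs a player $\frac14$ and gives her opponent $\frac34$. Against the anchor, its only other effect is to raise the probability that the opponent cooperates in the next period by $1-\varepsilon$. Since $\frac34\delta(1-\varepsilon)>\frac14$, level $1$ cooperates at every history before the last period.

Consider a level $k\leq K$ with a positive conjecture at $h$. By using Lemma~\ref{escape} and then always defecting, she can get the maximal payoff $1$ against the conjectured level in all but at most $\lambda+1$ of the remaining periods. (This is trivial if fewer than $\lambda$ periods remain.) So on the path that she expects, her discounted shortfall from $1$ is at most $\lambda+1$. Each period of mutual defection adds at least $\frac34\delta^T\geq\frac38$ to the shortfall. Hence a foreseen passage contains at most $3(\lambda+1)$ such periods.

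If the levels differ by one, the player with the higher level foresees the whole play. In general, each of the at most $\lambda+2$ ordinary segments of Proposition~\ref{segments} has at most $3\lambda+4$ periods of mutual defection. In the final segment player $i$ follows $s_i^1$, so it has at most one. \hfill$\Box$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Basu, K. (1988). Strategic irrationality in extensive games. \emph{Mathematical Social Sciences} 15.

Basu, K. (1994). The traveler's dilemma: Paradoxes of rationality in game theory. \emph{American Economic Review} 84.

Battigalli, P. (1996). Strategic rationality orderings and the best rationalization principle. \emph{Games and Economic Behavior} 13.

Benoit, J.-P. and V. Krishna (1985). Finitely repeated games. \emph{Econometrica} 53.

Embrey, M., G. Fr\'echette, and S. Yuksel (2018). Cooperation in the finitely repeated prisoner's dilemma. \emph{Quarterly Journal of Economics} 133.

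Flood, M. (1958). Some experimental games. \emph{Management Science} 5.

Friedman, J. (1971). A non-cooperative equilibrium for supergames. \emph{Review of Economic Studies} 38.

Fudenberg, D. and D. Levine (1989). Reputation and equilibrium selection in games with a patient player. \emph{Econometrica} 57.

Fudenberg, D. and E. Maskin (1986). The folk theorem in repeated games with discounting or with incomplete information. \emph{Econometrica} 54.

Gill, D. and Y. Rosokha (2026). Identifying level-$k$ reasoning in repeated games: Strategies, beliefs, and cognitive ability. arXiv:2610.33098.

Ho, T.-H. and X. Su (2013). A dynamic level-$k$ model in sequential games. \emph{Management Science} 59.

Kreps, D., P. Milgrom, J. Roberts, and R. Wilson (1982). Rational cooperation in the finitely repeated prisoners' dilemma. \emph{Journal of Economic Theory} 27.

Lin, P.-H. and T. Palfrey (2024). Cognitive hierarchies for games in extensive form. \emph{Journal of Economic Theory}, article 105871.

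Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning} 2.

Luce, R. D. and H. Raiffa (1957). \emph{Games and Decisions}. Wiley.

Nagel, R. (1995). Unraveling in guessing games: An experimental study. \emph{American Economic Review} 85.

Neyman, A. (1985). Bounded complexity justifies cooperation in the finitely repeated prisoners' dilemma. \emph{Economics Letters} 19.

Neyman, A. (1998). Finitely repeated games with finite automata. \emph{Mathematics of Operations Research} 23.

Papadimitriou, C. and M. Yannakakis (1994). On complexity as bounded rationality. \emph{Proceedings of the 26th ACM Symposium on Theory of Computing}.

Pearce, D. (1984). Rationalizable strategic behavior and the problem of perfection. \emph{Econometrica} 52.

Pettit, P. and R. Sugden (1989). The backward induction paradox. \emph{Journal of Philosophy} 86.

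Reny, P. (1992). Rationality in extensive-form games. \emph{Journal of Economic Perspectives} 6.

Schipper, B. C. and H. Zhou (2024). Level-$k$ thinking in the extensive form. arXiv:2311.07789.

Stahl, D. and P. Wilson (1995). On players' models of other players: Theory and experimental evidence. \emph{Games and Economic Behavior} 10.

Weinstein, J. and M. Yildiz (2016). Reputation without commitment in finitely repeated games. \emph{Theoretical Economics} 11.

\endgroup
\end{document}
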